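# A short proof of the limit theorems for the double Monte Carlo entropy estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chauveau and Vandekerkhove estimate the entropy of a marginal density of a Markov chain, and its external entropy with respect to a second chain, by double Monte Carlo integration over two independent samples. When the log-density is square integrable, they obtain weak consistency and asymptotic normality if the normalized transition kernel has a moment of order $2+\gamma$, and strong consistency if it has a moment of order $4+\gamma$, for some $\gamma>0$. We give a short proof of the first result, which uses neither $U$-statistics nor the Fuk–Nagaev inequality, and we deduce the second from it. Under the same assumption on the log-density, a moment of order 2 is enough for all three conclusions. An example shows that no smaller order is enough.

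**keywords:** Entropy, Markov chains, nested Monte Carlo, Central Limit Theorem, strong consistency.
**AMS subject classification:** 60F05, 60F15, 62B10, 65C05.

## 1 Introduction

Consider a Markov chain $(X^t)_{t\ge0}$, not necessarily homogeneous, on a measurable space $(E,\mathcal E)$. Suppose that its transitions have known densities $q^t(x,y)$ with respect to a $\sigma$-finite measure $\nu$. Its marginal densities then satisfy

$$p^{t+1}(y)=\int_E q^t(x,y)\,p^t(x)\,\nu(dx). \tag{1}$$

Both $p^{t+1}(y)$ and the entropy $\mathcal H(p^{t+1})=\mathbb E_{p^{t+1}}[\log p^{t+1}]$ are expectations, so both can be replaced by sample means. Take two independent i.i.d. sequences, $(X_k^t)_{k\ge1}$ with density $p^t$ and $(\tilde X_\ell^{t+1})_{\ell\ge1}$ with density $p^{t+1}$. The estimator of Chauveau and Vandekerkhove (2007) is

$$\hat{\mathcal H}_N(p^{t+1})=\frac1N\sum_{\ell=1}^N\log\left(\frac1N\sum_{k=1}^N q^t(X_k^t,\tilde X_\ell^{t+1})\right), \tag{2}$$

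with the convention $\log0=-\infty$. Their main theorem gives its weak consistency and asymptotic normality.

Estimators that reuse one inner sample also appear in other settings. Sung and Geyer (2007) find an asymptotic variance with one term for each sample in Monte Carlo maximum likelihood. Zhang, Feng, Liu and Wang (2022) prove a Central Limit Theorem (CLT) of this form for nested simulation. Their smooth outer functions have a bounded second derivative, which excludes the logarithm. For Gaussian kernels, Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020) control the inner average by the $\chi^2$ mutual information, whose finiteness is our condition (5) in the case of (2). For the theorem of Chauveau and Vandekerkhove itself, we know of no proof other than the original one.

### 1.1 The external entropy and the method of proof

The theorem is stated more generally for the external entropy $\mathcal H(p_1^{t+1},p^{t+1})=\mathbb E_{p_1^{t+1}}[\log p^{t+1}]$, where $p_1^{t+1}$ is a marginal density of a second chain. If $(Y_\ell^{t+1})_{\ell\ge1}$ is i.i.d. with density $p_1^{t+1}$ and independent of $(X_k^t)_{k\geq1}$, the estimator becomes

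$$\hat{\mathcal H}_N(p_1^{t+1},p^{t+1})=\frac1N\sum_{\ell=1}^N\log\left(\frac1N\sum_{k=1}^N q^t(X_k^t,Y_\ell^{t+1})\right). \tag{3}$$

The original proof normalizes the inner averages to have mean 1 and expands the logarithm, following Del Moral and Guionnet (1999). The linear term is symmetrized and treated by the limit theory of $U$-statistics. The remainder is split into two factors by means of an auxiliary power of $N$. One factor is bounded by a variance computation, and the other by a union bound and the Fuk–Nagaev inequality, which is where a moment of order greater than 2 is used.

We keep from that proof the normalization, the linearization, the variance computation and the union bound. Two observations replace the rest.

- Only small inner averages cause trouble for the logarithm. The summands are nonnegative, so a one-line Chernoff bound controls this tail using the second moment alone. This bound is known (see Maurer, 2003), and we include its derivation.
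- Given the inner sample, the linear term is a mean of $N$ i.i.d. variables whose variance is already of order $1/N$. It therefore lies within order $1/N$ of its conditional expectation, which is an ordinary sample mean. This is the projection idea of Hoeffding (1948), reduced here to one conditional variance.

Section 2 contains the resulting proof, which rests on Markov's inequality, dominated convergence and the classical CLT. Strong consistency is then derived under the same hypotheses. Section 3, which is not needed for the proofs, examines the moment condition on two examples.

## 2 Asymptotic behavior of the estimator

Throughout this section $t$ is fixed, and $(X,Y)$ denotes a pair with density $p^t\otimes p_1^{t+1}$, independent of the samples. The normalized kernel and its mean in the second variable are

$$r^t(x,y)=\frac{q^t(x,y)}{p^{t+1}(y)},\qquad R(x)=\mathbb E[r^t(x,Y)].$$

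Condition (4) below implies $0<p^{t+1}(Y)<\infty$ a.s., so both are well defined.

**Theorem 1** *Assume that*

$$\mathbb E\big[|\log p^{t+1}(Y)|^2\big]<\infty \tag{4}$$

*and*

$$M=\mathbb E\big[r^t(X,Y)^2\big]<\infty. \tag{5}$$

*Then, as $N\to\infty$,*

$$\begin{aligned}
\hat{\mathcal H}_N(p_1^{t+1},p^{t+1})&\xrightarrow{\mathbb P}\mathcal H(p_1^{t+1},p^{t+1}),\\
\sqrt N\left(\hat{\mathcal H}_N(p_1^{t+1},p^{t+1})-\mathcal H(p_1^{t+1},p^{t+1})\right)&\xrightarrow{d}\mathcal N(0,\Sigma^t),
\end{aligned}$$

*where $\Sigma^t=\mathrm{var}[\log p^{t+1}(Y)]+\mathrm{var}[R(X)]$.*

This contains Theorem 1 of Chauveau and Vandekerkhove, since their moment of order $2+\gamma$ implies (5). Their non-degeneracy assumption is not needed if $\mathcal N(0,0)$ is read as the point mass at 0.

*Proof.* We omit the time indices, write $p$ for $p^{t+1}$, and write $\hat{\mathcal H}_N$ and $\mathcal H$ for the estimator and its target. Put

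$$a_N(y)=\frac1N\sum_{k=1}^N r(X_k,y),\qquad m(y)=\mathbb E[r(X,y)^2].$$

By (1) and (5), we have $\mathbb E[r(X,y)]=1$ and $1\le m(y)<\infty$ for almost every $y$ under the law of $Y$. Only such $y$ are considered below. Since $a_N(y)$ has mean 1 and variance at most $m(y)/N$,

$$\mathbb E\big[(a_N(Y)-1)^2\big]\le M/N. \tag{6}$$

By the definition (3),

$$\hat{\mathcal H}_N-\mathcal H=\frac1N\sum_{k=1}^N\big(\log p(Y_k)-\mathcal H+R(X_k)-1\big)+\Delta_N, \tag{7}$$

where

$$\Delta_N=\frac1N\sum_{\ell=1}^N\log a_N(Y_\ell)-(\bar R_N-1),\qquad \bar R_N=\frac1N\sum_{k=1}^NR(X_k).$$

We have $\mathbb E[R(X)]=1$ and $\mathbb E[R(X)^2]\le M$, so the summands in (7) are i.i.d. and centered, with variance $\Sigma^t<\infty$. By the classical CLT, both assertions follow once we show that $\sqrt N\Delta_N\to0$ in probability.

*The inner averages stay away from zero.* Let $G_N$ be the event that $a_N(Y_\ell)\ge1/2$ for all $\ell\le N$. Fix $y$ and take $\lambda=1/(2m(y))$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

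$$\mathbb E\left[e^{\lambda(1/2-r(X,y))}\right]\le e^{\lambda/2}\left(1-\frac{3\lambda}4\right)\le e^{-\lambda/4}=e^{-1/(8m(y))}. \tag{8}$$

Independence and Markov's inequality give $\mathbb P(a_N(y)<1/2)\le e^{-N/(8m(y))}$. Hence

$$\mathbb P(G_N^c)\le\mathbb E\left[Ne^{-N/(8m(Y))}\right]\longrightarrow0 \tag{9}$$

by dominated convergence: the integrand tends to 0 and is at most $8m(Y)$, which has mean $8M$.

*Linearization.* For $u\ge1/2$, the inequalities $1-1/u\le\log u\le u-1$ give $|\log u-(u-1)|\le(u-1)^2/u\le2(u-1)^2$. Thus, on $G_N$,

$$|\Delta_N|\le\frac2N\sum_{\ell=1}^N(a_N(Y_\ell)-1)^2+\left|\frac1N\sum_{\ell=1}^Na_N(Y_\ell)-\bar R_N\right|.$$

By (6), the first term has expectation at most $2M/N$. Given $\mathbf X=(X_k)_{k\ge1}$, the variables $a_N(Y_\ell)$ are i.i.d., with mean $\bar R_N$ and variance at most $\mathbb E[(a_N(Y)-1)^2\mid\mathbf X]$. By (6) again, the second term has mean square at most $M/N^2$. As $M\ge1$, we obtain

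$$\mathbb E\big[|\Delta_N|\,;\,G_N\big]\le\frac{2M+\sqrt M}{N}\le\frac{3M}N. \tag{10}$$

For every $\varepsilon>0$, (9) and (10) now yield

$$\mathbb P\big(\sqrt N|\Delta_N|>\varepsilon\big)\le\mathbb P(G_N^c)+\frac{3M}{\varepsilon\sqrt N}\longrightarrow0.\qquad\square$$

The same estimates give almost sure convergence, for which Theorem 2 of Chauveau and Vandekerkhove requires a moment of order $4+\gamma$. Recall that the samples of size $N$ are the first $N$ terms of two fixed sequences. We use the Strong Law of Large Numbers (SLLN) and the maximal inequality of Ville (1939): a nonnegative supermartingale $(W_N)$ satisfies $\mathbb P(\sup_{N\ge\ell}W_N\ge1)\le\mathbb E[W_\ell]$. The passage from a subsequence to the whole sequence by monotonicity is a classical device, used for instance by Etemadi (1981).

**Theorem 2** *Under conditions (4) and (5),*

$$\hat{\mathcal H}_N(p_1^{t+1},p^{t+1})\xrightarrow{a.s.}\mathcal H(p_1^{t+1},p^{t+1})\quad\textit{as }N\to\infty.$$

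*Proof.* Let $L_N=\sum_{\ell=1}^N\log a_N(Y_\ell)$. By the SLLN for the variables $\log p(Y_\ell)$, it is enough to show that $L_N/N\to0$ a.s.

By (8), $W_N=\exp\{\lambda N(1/2-a_N(y))\}$ is a nonnegative supermartingale with $\mathbb E[W_\ell]\le e^{-\ell/(8m(y))}$. Applying the maximal inequality conditionally on $Y_\ell$, we get

$$\sum_{\ell\ge1}\mathbb P\big(a_N(Y_\ell)<1/2\text{ for some }N\ge\ell\big)\le\mathbb E\left[\sum_{\ell\ge1}e^{-\ell/(8m(Y))}\right]\le8M.$$

By the Borel–Cantelli lemma, a.s. only finitely many of these events occur. Moreover, $a_N(Y_\ell)\to1$ a.s. for each fixed $\ell$, by the SLLN conditionally on $Y_\ell$. Hence, almost surely, $G_N$ holds for all large $N$.

The bound (10) is summable along the squares $N=n^2$, so $\Delta_{n^2}\to0$ a.s. Since $\bar R_N\to1$ a.s., this gives $L_{n^2}/n^2\to0$ a.s.

Finally, $r\ge0$ implies $a_{N+1}\ge\frac N{N+1}a_N$. On $G_N\cap G_{N+1}$ we therefore have

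$$L_{N+1}\ge L_N-N\log(1+1/N)-\log2\ge L_N-2.$$

So, almost surely, $L_N+2N$ is eventually nondecreasing, and its ratio to $N$ tends to 2 along the squares. The ratio of consecutive squares tends to 1, so the same limit holds along all integers. $\square$

The estimator (2) is a special case.

**Corollary 1** *If (4) and (5) hold for a pair $(X,Y)$ with density $p^t\otimes p^{t+1}$, then, as $N\to\infty$,*

$$\hat{\mathcal H}_N(p^{t+1})\xrightarrow{a.s.}\mathcal H(p^{t+1}),\qquad\sqrt N\left(\hat{\mathcal H}_N(p^{t+1})-\mathcal H(p^{t+1})\right)\xrightarrow{d}\mathcal N(0,\Sigma^t),$$

*where $\Sigma^t=\mathrm{var}_{p^{t+1}}[\log p^{t+1}]+\mathrm{var}_{p^t}[R]$ and $R(x)=\mathbb E_{p^{t+1}}[r^t(x,\cdot)]$.*

*Proof.* Apply Theorems 1 and 2 with $p_1^{t+1}=p^{t+1}$ and $Y_\ell^{t+1}=\tilde X_\ell^{t+1}$. $\square$

## 3 Checking the moment condition

We first show that the exponent in (5) cannot be lowered. We then verify (5) in a standard model where the moment of order $4+\gamma$ can be infinite.

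### 3.1 An example below the second moment

Let $E=\{1,2,\dots\}$ with the counting measure, and take $q^t(x,y)=\mathbf 1_{\{x=y\}}$ and $p^t(j)=p_1^t(j)=2^{-j}$ for all $t$. Condition (4) holds, and

$$\mathbb E\big[r^t(X,Y)^s\big]=\sum_{j\ge1}2^{-(2-s)j}<\infty\quad\text{for all }0<s<2.$$

Given $N$, choose $j$ with $2N\le2^j<4N$. With probability at least $1-N2^{-j}\ge1/2$, none of $X_1,\dots,X_N$ equals $j$. Independently, with probability at least $1-e^{-1/4}$, one of $Y_1,\dots,Y_N$ equals $j$. When both events occur, an inner average vanishes. Thus

$$\mathbb P(\hat{\mathcal H}_N=-\infty)\ge\tfrac12\big(1-e^{-1/4}\big)>\tfrac1{10}\quad\text{for every }N.$$

Condition (4) and moments of all orders below 2 therefore do not even ensure weak consistency.

### 3.2 The Gaussian autoregressive model

Let $X^{t+1}=\rho X^t+\varepsilon_{t+1}$, where $\rho\in\mathbb R$ and the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $p^t$ and $p_1^t$ be the marginal densities for two deterministic starting points, and fix $t\ge1$. Condition (4) holds because $\log p^{t+1}$ is a quadratic polynomial and $Y$ is Gaussian.

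Since $\mathrm{var}(X^t)\ge\sigma^2$, the correlation $c$ between $X^t$ and $X^{t+1}$ satisfies $\rho^2/(1+\rho^2)\le c^2<1$. Let $u$ and $v$ be $x$ and $y$ standardized with respect to $p^t$ and $p^{t+1}$. Then

$$r^t(x,y)=\frac{e^{-Q(u,v)/2}}{\sqrt{1-c^2}},\qquad Q(u,v)=\frac{c^2u^2-2cuv+c^2v^2}{1-c^2}.$$

Under $p^t\otimes p_1^{t+1}$, the pair $(u,v)$ is Gaussian with identity covariance. The smallest eigenvalue of $Q$ is $-|c|/(1+|c|)$. Hence, for $s>0$,

$$\mathbb E\big[r^t(X,Y)^s\big]<\infty\iff(s-1)|c|<1.$$

So (5) holds, and Theorems 1 and 2 apply at each fixed $t\ge1$, for every $\rho$. A moment of order $4+\gamma$ requires $|c|<1/3$, which fails as soon as $\rho^2\ge1/8$. In particular it fails for the four values $\rho=0.7,\ 0.99,\ 1,\ 1.05$ simulated by Chauveau and Vandekerkhove, and Theorem 2 supplies strong consistency in these cases.
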